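\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\CM}{\mathbf{C}}
\newcommand{\LM}{\mathbf{L}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\UM}{\mathbf{U}}
\newcommand{\HM}{\mathbf{H}}
\newcommand{\SM}{\mathbf{S}}
\newcommand{\XM}{\mathbf{X}}
\newcommand{\YM}{\mathbf{Y}}
\newcommand{\ZM}{\mathbf{Z}}
\newcommand{\MM}{\mathbf{M}}
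\DeclareMathOperator{\tr}{tr}

\title{Asymptotic minimax optimality of the DCT-II for AR(1) sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely a fixed orthogonal transform of large order
$N$ can approach the coding gain of the Karhunen--Lo\`eve transform
(KLT) of an AR(1) source, in the worst case over the correlation
$\rho\in(0,1)$. The loss is measured in bits per block at high
resolution, with the bit allocation matched to $\rho$. For every $N$
and $\rho$, the DCT-II loses less than $1-1/(2\ln2)=0.2786\ldots$ bit.
As $N\to\infty$, no fixed orthogonal transform, fast or dense,
improves this constant: the best one lowers the worst-case loss by
only $(1+o(1))/(2\ln2\,\ln N)$ bit. For even $N$, this saving is
attained by attaching two $\rho$-independent corrections to Chen's
flow graph. The best bank of $K=o(\log N)$ transforms saves
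asymptotically $K$ times as much, and $\Theta(\log N)$ transforms are
necessary and sufficient to remove a fixed proper fraction of the
loss. Every asymptotically minimax transform has, at each fixed
$\rho$, the same limiting loss as the DCT-II. The lower bounds rest on
an inequality that is uniform in $N$ and limits the range of
correlation lengths over which any one transform can outperform the
DCT-II.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The case for the discrete cosine transform~\cite{anr1974} has
traditionally been made on the AR(1) source, with covariance
$\R_N(\rho)=[\rho^{|i-j|}]$. Hamidi and Pearl~\cite{hamidi1976} showed
that the DCT-II decorrelates this source better than the Fourier
transform. Jain~\cite{jain1979} and Unser~\cite{unser1984} compared it
with other sinusoidal transforms, and Clarke~\cite{clarke1981}
identified it as the $\rho\to1$ limit of the KLT. It is also
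asymptotically equivalent to the KLT in per-sample measures, a
property shared by many trigonometric
transforms~\cite{yemini1979,jain1979}. These results concern either a
limiting value of $\rho$ or a short list of competitors. They leave
open whether some other orthogonal matrix would serve the whole AR(1)
family better.

The difference between the two transforms has lately been made
explicit. Reznik~\cite{reznik2026spie} proved that for $N=2M$ the KLT
is
\begin{equation}
\W_N(\rho)=\PP_N\Big(\Q^{(s)}_M(\rho)\,\CM^{\mathrm{II}}_M\;\oplus\;
\Q^{(a)}_M(\rho)\,\CM^{\mathrm{IV}}_M\Big)\B_N .
\label{eq:reznik}
\end{equation}
The butterfly $\B_N$, the two cosine cores and the permutation $\PP_N$
make up Chen's DCT-II algorithm~\cite{chen1977}, and the orthogonal
corrections $\Q^{(s)}_M,\Q^{(a)}_M$ each remove a rank-one boundary
term. Related factorizations appear in
\cite{dctplus,reznik2026tsp,reznik2026arp,thornton2026}.
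Thornton~\cite{thornton2026} also expressed the coding-gain loss of
the DCT-II exactly through the boundary term, for autoregressive
sources of any order, and gave computable bounds for it.

Ref.~\cite{reznik2026spie} counts the operations that the corrections
cost. We ask what they gain, and \emph{how much of that gain is still
available when the corrections may not depend on $\rho$}. In fact we
allow an arbitrary orthogonal matrix $\UM$ in place of
\eqref{eq:reznik}. Its \emph{loss} is
\begin{equation}
\Lambda(\UM,\rho)\triangleq\sum_{i=0}^{N-1}
\ln\big[\UM\R_N(\rho)\UM^T\big]_{ii}-\ln\det\R_N(\rho)\;\ge\;0 .
\label{eq:loss}
\end{equation}
The coding gain of $\UM$ is $10\Lambda/(N\ln10)$~dB below that of the
KLT. Equivalently, for a Gaussian source coded at high resolution with
optimal bit allocation~\cite{huang1963}, $\UM$ spends
$\Lambda/(2\ln2)$ extra bits per block.

The DCT-II satisfies $\Lambda<\ln4-1$ for all $N$ and $\rho$, and this
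constant is sharp (Theorem~\ref{thm:dct}). Our main result
(Theorem~\ref{thm:minimax}) is that, as $N\to\infty$,
\begin{equation}
\inf_{\UM\ \mathrm{orthogonal}}\ \sup_{0<\rho<1}\Lambda(\UM,\rho)
\;=\;\ln4-1-\frac{1+o(1)}{\ln N}.
\label{eq:main}
\end{equation}
Thus the DCT-II is asymptotically minimax among all orthogonal
transforms, on the per-block scale, although at large finite $N$ it is
not exactly minimax. If the coder may choose among $K=o(\log N)$ fixed
transforms, the last term of \eqref{eq:main} is multiplied by $K$. We
know of no earlier determination of even the leading constant in
\eqref{eq:main}.

The reason for \eqref{eq:main} is that an advantage over the DCT-II at
one correlation length has to be paid for at all longer ones. Put
$s=\ln\big((1-\rho)/\sqrt\rho\big)$, which for $\rho$ near~$1$ is minus
the logarithm of the correlation length. Roughly speaking, a gain $g$
maintained over a unit interval of $s$ adds $g^2$ to the loss at every
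smaller $s$. To stay $\delta$ ahead of the DCT-II, a transform must
therefore gain more and more, following $-dg/ds=g^2$ from $g=\delta$.
This equation blows up after a distance $1/\delta$.
Theorem~\ref{thm:range} is the rigorous version: for every $N$ and
$\UM$, the values of $s$ at which $\UM$ is ahead by $\delta$ have
measure at most $(1+o(1))/\delta$ as $\delta\to0$. The DCT-II is close
to its worst case on an interval of length about $\ln N$, which
explains the last term of \eqref{eq:main}.

Sec.~\ref{sec:prelim} collects the properties of the boundary term.
Sec.~\ref{sec:loss} derives an identity for the loss of an arbitrary
transform and applies it to the DCT-II. Sec.~\ref{sec:limit} proves
the bound $1/\delta$, and Sec.~\ref{sec:attain} constructs transforms
that attain it. Sec.~\ref{sec:largeN} deduces the minimax results, and
Sec.~\ref{sec:conclusion} summarizes them and their limits.

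\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

From now on all matrices have order $N\ge2$, and the order is omitted.
We write $\XM+t$ for $\XM+t\I$, $\J$ for the order-reversal matrix, and
$\preceq$ for the semidefinite order. The letter $c$ denotes positive
absolute constants that may change from line to line, and the constants
in $O(\cdot)$ are absolute unless stated otherwise. The source is
described interchangeably by $\rho\in(0,1)$ or by
\begin{equation}
\gamma=\frac{1-\rho}{\sqrt\rho},\qquad t=\gamma^2,\qquad s=\ln\gamma .
\label{eq:params}
\end{equation}
We call $s$ the \emph{scale}. Subscripts and primes carry over, so that
$t_0=\gamma_0^2=e^{2s_0}$. If $\rho=e^{-a}$, then $\gamma=2\sinh(a/2)$.
Hence $\rho^N\ge e^{-N\gamma}$ always, and $\rho^N\le e^{-N\gamma/2}$
when $\gamma\le1$. Two scalar functions recur:
\begin{equation}
\psi(x)=x-1-\ln x\ge0,\qquad
\ell(\rho)=2\ln(1+\rho)-\frac{2\rho}{1+\rho}.
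\end{equation}
Note that $\ell(0)=0$, $\ell(1)=\ln4-1$, and $0<\ell'\le\frac12$ on
$(0,1]$.

Let $\CM$ be the orthonormal DCT-II,
$[\CM]_{jk}=\sqrt{2/N}\,\beta_j\cos\frac{\pi j(2k+1)}{2N}$, with
$\beta_0=1/\sqrt2$ and $\beta_j=1$ for $j\ge1$. Its rows are the
eigenvectors of the tridiagonal matrix $\LM$ with diagonal
$(1,2,\dots,2,1)$ and off-diagonal entries $-1$~\cite{strang1999}. The
eigenvalues are $\lambda_j=\xi_j^2$, where $\xi_j=2\sin\frac{\pi j}{2N}$.
The two ends of the block enter through
$b_\pm=(e_0\pm e_{N-1})/\sqrt2$. The vector $\CM b_+$ is supported on
even $j$ and $\CM b_-$ on odd $j$, with squared entries
\begin{equation}
q_j^2=\frac4N\,\beta_j^2\cos^2\frac{\pi j}{2N}.
\label{eq:q}
\end{equation}
In particular $b_+^T\varphi(\LM)b_-=0$ for every function $\varphi$.

\subsection{The boundary term}

The loss \eqref{eq:loss} does not change when the covariance is
rescaled, so we work with $\Sigma=\rho\,\R(\rho)/(1-\rho^2)$. The
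tridiagonal inverse of the covariance~\cite{jain1979} then reads
\begin{equation}
\Sigma^{-1}=\LM+t+(1-\rho)\big(b_+b_+^T+b_-b_-^T\big).
\label{eq:inverse}
\end{equation}
The last two terms are the ones removed by the corrections in
\eqref{eq:reznik}. Put $\SM_\tau=(\LM+\tau)^{-1}$ and $\SM=\SM_t$.

\begin{lemma}[Rank-two split of the covariance]
\label{lem:split}
We have $\Sigma=\SM-\YM$, where
\begin{equation}
\YM=\YM(s)=\sum_\pm\alpha_\pm\,\SM b_\pm b_\pm^T\SM,\qquad
\alpha_\pm=\frac{(1-\rho)(1\mp\rho^N)}{1+\rho},\qquad
\alpha_++\alpha_-\le\gamma .
\label{eq:Y}
\end{equation}
The nonzero eigenvalues of $\SM^{-1/2}\YM\SM^{-1/2}$ are
$\theta_\pm=(\rho\pm\rho^N)/(1+\rho)$. Their sum is less than $1$, and
both are at most $\frac34$ if $\rho^N\le\frac12$. Moreover,
\begin{equation}
b_\pm^T\Sigma b_\pm=\frac{\theta_\pm}{1-\rho},\qquad
t\,b_\pm^T\SM b_\pm=(1-\rho)\,\frac{1\pm\rho^{N-1}}{1\mp\rho^N}.
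\label{eq:m}
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa_\pm=(1-\rho)b_\pm^T\SM b_\pm$. The Sherman--Morrison
formula, applied to \eqref{eq:inverse} in each parity class, gives
\eqref{eq:Y} with $\alpha_\pm=(1-\rho)/(1+\kappa_\pm)$. It also shows
that the two eigenvalues are
$\kappa_\pm/(1+\kappa_\pm)=(1-\rho)b_\pm^T\Sigma b_\pm$. This equals
$\theta_\pm$, because $b_\pm^T\R b_\pm=1\pm\rho^{N-1}$. The stated
formulas follow from
$1/(1+\kappa_\pm)=1-\theta_\pm=(1\mp\rho^N)/(1+\rho)$, and
$\alpha_++\alpha_-\le\gamma$ follows from $1+\rho\ge2\sqrt\rho$.
\end{proof}

The next lemma measures the overlap between boundary terms at
different scales. Throughout, $A$ is a parameter exceeding a
sufficiently large absolute constant, and
\begin{equation}
\mathcal{S}_A=\big[\ln(A/N),\,-\ln A\big],\qquad
k(v)=\frac1{8\cosh^2(v/2)},\qquad
\int_{-\infty}^\infty k(v)\,dv=\frac12 .
\end{equation}
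On $\mathcal S_A$ we have $\rho^N\le\frac12$.

\begin{lemma}[Overlap of two scales]
\label{lem:gram}
If $s,s'\in\mathcal S_A$ and $0\le\tau\le\min(t,t')/A$, then
\[
\tr\big[\YM(s)(\LM+\tau)\YM(s')(\LM+\tau)\big]
=\big(1+O(1/A)\big)\,k(s-s').
\]
\end{lemma}

\begin{proof}
The trace is
$\sum_\pm\alpha_\pm\alpha'_\pm
\big(b_\pm^T(\LM+\tau)\SM_t\SM_{t'}b_\pm\big)^2$, and
$\alpha_\pm=(1+O(1/A))\gamma/2$. Fix a sign, and let
$\phi(\gamma)=t\,b^T\SM_tb$. By \eqref{eq:m},
$\phi=(1-e^{-a})\,n(a)$, where $n=1+O(e^{-Na/2})$ and
$a\,dn/da=O(Na\,e^{-Na/2})$. On $\mathcal S_A$ we have $a\le1/A$ and
$Na\ge A/2$. Hence both $\phi/\gamma$ and $d\phi/d\gamma$ are
$1+O(1/A)$ there. From
$\LM\SM_t\SM_{t'}=(t\SM_t-t'\SM_{t'})/(t-t')$ we obtain
\[
b^T\LM\SM_t\SM_{t'}b
=\frac{\phi(\gamma)-\phi(\gamma')}{\gamma^2-\gamma'^2}
=\frac{1+O(1/A)}{\gamma+\gamma'},
\]
which extends to $t=t'$ by continuity. For $t\ge t'$ the remaining
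term is $\tau\,b^T\SM_t\SM_{t'}b\le\tau\phi(\gamma')/(tt')\le c/(A\gamma)$,
which is within the error. Finally,
$\gamma\gamma'/\big(2(\gamma+\gamma')^2\big)=k(s-s')$.
\end{proof}

We also need the fact that $b_\pm$ is spread thinly over the cosine
frequencies.

\begin{lemma}[Sums over the cosine grid]
\label{lem:grid}
Let $\varphi\ge0$ be a function on $[0,\infty)$ whose superlevel sets
are intervals. Then
\[
b_\pm^T\varphi(\LM^{1/2})\,b_\pm
\le\frac2\pi\int_0^\infty\varphi(\xi)\,d\xi+\frac4N\sup\varphi .
\]
In particular, $b_\pm^T\SM_\tau b_\pm\le5/\sqrt\tau$ if
$\sqrt\tau\ge1/N$.
\end{lemma}

\begin{proof}
For $j\ge2$ we have
$\xi_j-\xi_{j-2}\ge\frac{2\pi}N\cos\frac{\pi j}{2N}$, so
$q_j^2\le\frac2\pi(\xi_j-\xi_{j-2})$ by \eqref{eq:q}. Consider the
points $\xi_j$ of one parity that lie in an interval of length $d$. The
first has weight at most $4/N$, and the others together have weight at
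most $2d/\pi$. Apply this to each superlevel set and integrate over the
level.
\end{proof}

\section{The loss of a fixed transform}
\label{sec:loss}

Let $\UM$ be orthogonal, with rows $u_i^T$. Given \emph{weights}
$h_0,\dots,h_{N-1}\ge0$, put
\[
\HM=\sum_ih_i\,u_iu_i^T,\qquad \Delta=\HM-\LM .
\]
Thus $\HM$ is to $\UM$ what $\LM$ is to the DCT-II. The array
$\nu_{ij}=[\UM\CM^T]_{ij}^2$ is doubly stochastic, and therefore
\begin{equation}
F(t)\triangleq\tr\psi\big(\SM^{1/2}(\HM+t)\SM^{1/2}\big)
=\sum_{i,j}\nu_{ij}\,\psi\Big(\frac{h_i+t}{\lambda_j+t}\Big).
\label{eq:F}
\end{equation}
The first equality in the next lemma is the standard description of
\eqref{eq:loss} as a Gaussian divergence minimized over diagonal
models, as used in joint diagonalization~\cite{flury1984,pham2001}.
The second separates off the boundary term.

\begin{lemma}[Loss identity]
\label{lem:identity}
For any weights, with $y_i=(h_i+t)\,u_i^T\Sigma u_i$,
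\begin{equation}
\begin{aligned}
\Lambda(\UM,\rho)+\sum_i\psi(y_i)
&=\tr\psi\big(\Sigma^{1/2}(\HM+t)\Sigma^{1/2}\big)\\
&=\ell(\rho)-\ln(1-\rho^{2N})+F(t)-\tr(\YM\Delta).
\end{aligned}
\label{eq:identity}
\end{equation}
If $u_0$ is the constant vector and $h_0=0$, then
\begin{equation}
\Lambda(\UM,\rho)\le\ell(\rho)-\ell(\rho^N)+F(t)-\tr(\YM\Delta).
\label{eq:dc}
\end{equation}
\end{lemma}

\begin{proof}
Both sides of the first equality are
$\tr[(\HM+t)\Sigma]-N-\ln\det[(\HM+t)\Sigma]$. By
Lemma~\ref{lem:split},
\[
\tr[(\HM+t)\Sigma]=\tr[(\HM+t)\SM]-\frac{2\rho}{1+\rho}-\tr(\YM\Delta),
\qquad
\frac{\det\Sigma}{\det\SM}=\frac{1-\rho^{2N}}{(1+\rho)^2},
\]
which gives the second equality.

For \eqref{eq:dc}, put $r=\rho^N$. We have $y_0=1-p_0$, where
\[
p_0=\frac{2\alpha_+}{Nt}=\frac{1-r}{N\sinh a}
\ge\frac{1-r}{\sinh Na}=\frac{2r}{1+r}.
\]
Since $\psi$ decreases on $(0,1]$, it follows that
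$\psi(y_0)\ge\psi\big(\frac{1-r}{1+r}\big)=\ell(r)-\ln(1-r^2)$. Insert
this in \eqref{eq:identity} and drop the other terms $\psi(y_i)$.
\end{proof}

Taking $\HM=\LM$ shows what the corrections in \eqref{eq:reznik} are
worth.

\begin{theorem}[Loss of the DCT-II]
\label{thm:dct}
For all $N\ge2$ and $\rho\in(0,1)$,
\begin{equation}
\ell(\rho)-\frac4{N\gamma}\;\le\;\Lambda(\CM,\rho)\;\le\;
\ell(\rho)-\ell(\rho^N)\;<\;\ln4-1 .
\label{eq:dct}
\end{equation}
In particular, $\sup_\rho\Lambda(\CM,\rho)=\ln4-1-O(N^{-1/2})$.
\end{theorem}

\begin{proof}
With $h_j=\lambda_j$ we have $\Delta=0$ and $F=0$, so the upper bound
is \eqref{eq:dc}. Identity \eqref{eq:identity} becomes
\begin{equation}
\Lambda(\CM,\rho)=\ell(\rho)-\ln(1-\rho^{2N})-\sum_j\psi(1-p_j),
\qquad p_j=\frac{\alpha_\pm q_j^2}{\lambda_j+t},
\label{eq:exact}
\end{equation}
where the sign is that of $(-1)^j$. Here $p_j\le4/(N\gamma)$ and
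$\sum_jp_j=\theta_++\theta_-<1$. If $N\gamma\ge8$, then $p_j\le\frac12$,
so $\psi(1-p_j)\le p_j^2$ and the lower bound follows. If $N\gamma<8$,
the lower bound is negative. For the last claim take $\gamma=N^{-1/2}$
and use $\ell(\rho)\ge\ell(1)-\gamma/2$.
\end{proof}

\begin{remark}[Relation to known values]
An exact expression for the loss of the DCT-II is already given in
\cite{thornton2026}; what we need below are the closed-form bounds
\eqref{eq:dct}. At $N=8$ and $\rho=0.95$, formula \eqref{eq:exact}
gives $\Lambda\approx0.0374$, or $0.0203$~dB. This is the difference
between the tabulated coding gains $8.8462$~dB and
$8.8259$~dB~\cite{britanak2006}.
\end{remark}

\section{The limit on fixed corrections}
\label{sec:limit}

In this section $\UM$ is an arbitrary orthogonal matrix. By
\eqref{eq:identity}, it can get ahead of the DCT-II only through
$\sum_i\psi(y_i)$ or through $\tr(\YM\Delta)$. We first attach to $\UM$
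a monotone function $f$ of the scale. We then show that the first
quantity is at most of the order of the local decrease of $f$, up to
small errors (Lemma~\ref{lem:concave}), and that the same decrease
controls the \emph{square} of the second (Lemma~\ref{lem:bessel}).

\subsection{A monotone penalty}

Let $f(s)$ be the minimum of $F(t)$ over the weights. It is attained by
the \emph{matched} weights $h_i=1/(u_i^T\SM u_i)-t\ge0$, and it is the
loss of $\UM$ on the covariance $\SM$, which the DCT-II diagonalizes.

\begin{lemma}[A priori bound]
\label{lem:apriori}
There is an absolute constant $c_0$ such that $f(s)\le c_0$ whenever
$\rho^N\le\frac12$ and $\Lambda(\UM,\rho)\le1$.
\end{lemma}

\begin{proof}
Take $h_i=1/(u_i^T\Sigma u_i)-t\ge0$, so that every $y_i$ equals $1$.
Let $x_1,x_2$ be the two largest eigenvalues of
$\SM^{1/2}(\HM+t)\SM^{1/2}$. By Lemma~\ref{lem:split}, and because
$\frac34x\le\frac78\psi(x)+c$ for all $x>0$,
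\[
\tr(\YM\Delta)\le\tr[\YM(\HM+t)]\le\tfrac34(x_1+x_2)
\le\tfrac78F(t)+c .
\]
Now \eqref{eq:identity} gives $1\ge\frac18F(t)-c$, and $f(s)\le F(t)$.
\end{proof}

A \emph{window} is an interval $[s_0,s_1]$ of scales. Within a window
we always use the weights matched at $s_0$, and we put
$\varepsilon=f(s_0)-f(s_1)$. Define
\begin{equation}
E_i=\int_{t_0}^{t_1}\sum_j
\frac{\nu_{ij}\,(h_i-\lambda_j)^2}{(\lambda_j+\tau)^2(h_i+\tau)}\,d\tau .
\label{eq:E}
\end{equation}
The integrand is minus the derivative of the $i$th row sum in
\eqref{eq:F}. Since $F(t_0)=f(s_0)$ and $F(t_1)\ge f(s_1)$,
\begin{equation}
0\le\sum_iE_i=F(t_0)-F(t_1)\le\varepsilon .
\label{eq:budget}
\end{equation}
In particular, $f$ is nonincreasing.

Call the window \emph{regular} if $f(s_1)\le c_0$ and
$\varepsilon\le\frac12$. Put $\ZM=\SM_{t_0}^{1/2}\Delta\SM_{t_0}^{1/2}$,
and let $\zeta$ be its spectral norm. We have
$\tr\psi(\I+\ZM)=f(s_0)$. In a regular window the eigenvalues $x$ of
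$\I+\ZM$ are therefore bounded, and so they satisfy
$(x-1)^2\le c\,\psi(x)$. Thus
\begin{equation}
\zeta\le c\sqrt{f(s_0)},\qquad
-\zeta(\LM+\tau)\preceq\Delta\preceq\zeta(\LM+\tau)
\quad\text{for all }\tau\ge t_0 .
\label{eq:zeta}
\end{equation}

\subsection{The gain within one window}

A transform could profit from the concavity of the logarithm in
\eqref{eq:loss} by concentrating the boundary term on a few rows. The
next lemma shows that such rows must have a large $E_i$.

\begin{lemma}[Concentration of the boundary term]
\label{lem:concave}
In a regular window, if $2t_0\le t\le t_1$ and $\rho^N\le\frac12$, then
\[
\sum_i\psi(y_i)\le
c\Big(\varepsilon+\frac{\gamma_0}\gamma+\frac1{N\gamma}\Big).
\]
\end{lemma}

\begin{proof}
Fix a row and omit its index. Write $y=z-p$, with $z=(h+t)u^T\SM u$ and
$p=(h+t)u^T\YM u$. Matching at $s_0$ means that
$\sum_j\nu_j(\lambda_j-h)/(\lambda_j+t_0)=0$. Subtract
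$(h+t_0)/(h+t)$ times this sum from
$1-z=\sum_j\nu_j(\lambda_j-h)/(\lambda_j+t)$. The result is
\begin{equation}
1-z=\sum_j\frac{\nu_j(\lambda_j-h)^2(t-t_0)}
{(\lambda_j+t_0)(\lambda_j+t)(h+t)}\in[0,E].
\label{eq:z}
\end{equation}
The upper bound follows on restricting the integral \eqref{eq:E} to
$[t_0,t]$, where $h+\tau\le h+t$.

Next we claim that the row is concentrated near the frequency
$\sqrt h$, in the sense that
\begin{equation}
\sum_j\nu_jD_j\le V\triangleq16E+\frac{2t_0}t,
\qquad\text{where}\quad
D_j=\frac{t\,(\xi_j-\sqrt h)^2}{(\lambda_j+t)^2}.
\label{eq:V}
\end{equation}
If $(\xi_j+\sqrt h)^2<2t_0$, then $D_j\le2t_0/t$. Otherwise let
$\sigma=\min\{t,(\xi_j+\sqrt h)^2\}\in[2t_0,t_1]$. Integrating over
$[\sigma/2,\sigma]$ only, and using $h+\sigma\le2(\xi_j+\sqrt h)^2$, we
see that the coefficient of $\nu_j$ in \eqref{eq:E} is at least
\[
\frac{\sigma\,(\xi_j-\sqrt h)^2}{4(\lambda_j+\sigma)^2}.
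\]
If $\sigma=t$, this equals $D_j/4$. If $\sigma<t$, then
$\lambda_j\le\sigma$, and it is at least
$(\xi_j-\sqrt h)^2/(16t)\ge D_j/16$. This proves \eqref{eq:V}.

Now consider the quadratic
\[
\Omega(\xi)=\xi^2+t+\frac{t\,(\xi-\sqrt h)^2}{V(h+t)},
\qquad\text{for which}\quad \Omega\ge t,\quad
\int_{-\infty}^\infty\frac{d\xi}{\Omega(\xi)}
=\frac{\pi}{\sqrt{t+t/V}}\le\frac{\pi\sqrt V}\gamma .
\]
The Cauchy--Schwarz inequality, \eqref{eq:z}, \eqref{eq:V} and
Lemma~\ref{lem:grid} give
\[
(h+t)\big(u^T\SM b_\pm\big)^2
\le\Big(z+\frac1V\sum_j\nu_jD_j\Big)\,
b_\pm^T\,\Omega(\LM^{1/2})^{-1}b_\pm
\le2\Big(\frac{2\sqrt V}\gamma+\frac4{Nt}\Big).
\]
By \eqref{eq:Y}, therefore,
$p\le4\sqrt V+8/(N\gamma)\le16\sqrt E+\chi$, where
$\chi=6\gamma_0/\gamma+8/(N\gamma)$. It follows that
$p^2\le256E+2\chi p$.

We restore the index and sum. By \eqref{eq:zeta},
$\sum_ip_i=\tr[(\HM+t)\YM]\le(1+\zeta)(\theta_++\theta_-)\le c$. Hence
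$\sum_ip_i^2\le c(\varepsilon+\chi)$. Also $\frac12\le z_i\le1$ and
$\YM\preceq\frac34\SM$, so $\frac18\le y_i\le1$. On this range
$\psi(y_i)\le c(1-y_i)^2\le c(E_i^2+p_i^2)$, and the lemma follows.
\end{proof}

The \emph{core} of a window is the interval
$I=[s_0+2\ln A,\ s_1-2\ln A]$.

\begin{lemma}[The price of a gain]
\label{lem:bessel}
For a regular window contained in $\mathcal S_A$ and with nonempty core
$I$, there is a continuous function $g$ on $I$ such that
\begin{align}
\Lambda(\CM,\rho)-\Lambda(\UM,\rho)+f(s)
&\le g(s)+c\,(\varepsilon+1/A)\qquad(s\in I),
\label{eq:gain}\\
\int_Ig(s)^2\,ds
&\le\big(1+c\sqrt{f(s_0)}+c/A\big)\,\varepsilon .
\label{eq:bessel}
\end{align}
\end{lemma}

\begin{proof}
Let $\tau_1=t_1/A^2$, and let $\Pi$ be the orthogonal projector onto
the cosine vectors with $\lambda_j\ge\tau_1$. Put
\[
\widetilde\YM(s)=\SM_{t_0}^{-1/2}\YM(s)\SM_{t_0}^{-1/2},\qquad
\ZM'=\ZM-\Pi\ZM\Pi,\qquad g(s)=\tr\big[\widetilde\YM(s)\ZM'\big].
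\]
Then $\tr(\YM\Delta)=\tr(\widetilde\YM\ZM)$. For $\lambda\ge\tau_1$ we
have $(\lambda+t_0)/(\lambda+t)^2\le2/(\lambda+\tau_1)$, and on the
core $\sqrt{\tau_1}\ge A\gamma$. So Lemma~\ref{lem:grid} gives
\[
|\tr(\YM\Delta)-g(s)|\le\zeta\tr(\Pi\widetilde\YM)
\le2\zeta\sum_\pm\alpha_\pm\,b_\pm^T\SM_{\tau_1}b_\pm
\le\frac{c\gamma}{\sqrt{\tau_1}}\le\frac cA .
\]
Inequality \eqref{eq:gain} now follows from \eqref{eq:identity},
Lemma~\ref{lem:concave}, and the bounds $F(t)\ge f(s)$ and
$\Lambda(\CM,\rho)\le\ell(\rho)$.

For \eqref{eq:bessel}, write \eqref{eq:budget} in matrix form and use
$(\HM+\tau)^{-1}\succeq\SM_\tau/(1+\zeta)$:
\[
\begin{aligned}
\varepsilon
&\ge\int_{t_0}^{t_1}
\tr\big[\SM_\tau\Delta(\HM+\tau)^{-1}\Delta\SM_\tau\big]\,d\tau
\ge\frac{\tr[(\SM_{t_0}\Delta)^2]-\tr[(\SM_{t_1}\Delta)^2]}{2(1+\zeta)}\\
&=\frac1{2(1+\zeta)}\sum_{j,m}Z_{jm}^2\,(1-w_jw_m).
\end{aligned}
\]
Here $Z_{jm}$ are the entries of $\ZM$ in the cosine basis, and
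$w_j=(\lambda_j+t_0)/(\lambda_j+t_1)\le1$. If $\lambda_j<\tau_1$, then
$w_j\le2/A^2$. The Frobenius norm of $\ZM'$ therefore satisfies
\begin{equation}
\|\ZM'\|_F^2\le2(1+\zeta)(1+c/A)\,\varepsilon .
\label{eq:frob}
\end{equation}
On the other hand, Lemma~\ref{lem:gram} with $\tau=t_0$, together with
$2|g(s)g(s')|\le g(s)^2+g(s')^2$ (Schur's test), yields
\[
\Big\|\int_Ig\,\widetilde\YM\,ds\Big\|_F^2
\le\Big(1+\frac cA\Big)\int_I\!\int_I|g(s)g(s')|\,k(s-s')\,ds\,ds'
\le\frac{1+c/A}2\int_Ig^2 .
\]
Since $\int_Ig^2=\tr\big[\ZM'\int_Ig\widetilde\YM\,ds\big]$, the
Cauchy--Schwarz inequality gives
$\int_Ig^2\le\frac12(1+c/A)\|\ZM'\|_F^2$. Combine this with
\eqref{eq:frob} and \eqref{eq:zeta}.
\end{proof}

\subsection{The range of scales on which the DCT-II can be beaten}

Let $\mathcal G_\delta(\UM)$ be the set of scales $s\in\mathbb R$ at
which $\Lambda(\UM,\rho)\le\Lambda(\CM,\rho)-\delta$. We write
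$|\cdot|$ for Lebesgue measure.

\begin{theorem}[Range of an improvement]
\label{thm:range}
For every $N\ge2$, every orthogonal $\UM$ of order $N$, and every
$\delta\in(0,\frac12]$,
\begin{equation}
|\mathcal G_\delta(\UM)|\le\frac1\delta
+c\,\delta^{-2/3}\ln^2\frac1\delta .
\label{eq:range}
\end{equation}
\end{theorem}

\begin{proof}
The set shrinks as $\delta$ grows, so we may assume that $\delta$ is
below a suitable absolute constant. Put
\[
A=\delta^{-2},\qquad\eta=\delta^{1/3},\qquad B=\eta^{-1}\ln(1/\delta).
\]
On $\mathcal G_\delta(\UM)$, Theorem~\ref{thm:dct} gives
$\delta\le\Lambda(\CM,\rho)\le(\rho-\rho^N)/2$. This forces
$\delta/N\le\gamma\le\delta^{-1/2}$. After discarding measure at most
$cB$, we are left with the set $\mathcal G$ of those
$s\in\mathcal G_\delta(\UM)$ for which $[s-B,s+B]\subset\mathcal S_A$.

Tile the line with windows of length $B$. Their cores fill a fraction
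$1-8\eta$ of it. By averaging over translates, we may choose the tiling
so that the cores contain at least this fraction of the measure of
$\mathcal G$. Consider only the windows whose cores meet $\mathcal G$.
They lie in $\mathcal S_A$, and they satisfy $f(s_1)\le c_0$ by
Lemma~\ref{lem:apriori} and the monotonicity of $f$. For each of them
put $G_0=\delta+f(s_0)$ and $G_1=\delta+f(s_1)$, so that
$\varepsilon=G_0-G_1$.

Call a window steep if $\varepsilon>\eta G_1$. From one steep window to
the next one on its left, $G_1$ grows by a factor of more than
$1+\eta$, and it stays in $[\delta,\delta+c_0]$. Hence the steep
windows have total length at most $cB\eta^{-1}\ln(1/\delta)$.

Every other window is regular. On $\mathcal G\cap I$, inequality
\eqref{eq:gain} gives
$g\ge G_1-c(\varepsilon+\delta^2)\ge(1-c\eta)G_1$. By
\eqref{eq:bessel}, and since $G_0\le(1+\eta)G_1$,
\[
|\mathcal G\cap I|
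\le\big(1+c\eta+c\sqrt{G_1}\big)\frac{G_0-G_1}{G_1^2}
\le\int_{G_1}^{G_0}\frac{1+c\eta+c\sqrt x}{x^2}\,dx .
\]
The intervals $(G_1,G_0)$ are disjoint and lie in $[\delta,\infty)$, so
these integrals sum to at most $(1+c\eta)/\delta+c/\sqrt\delta$.
Altogether,
\[
(1-8\eta)\,|\mathcal G|\le\frac{1+c\eta}\delta+\frac c{\sqrt\delta}
+\frac{c\ln^2(1/\delta)}{\eta^2},
\]
which proves \eqref{eq:range}.
\end{proof}

\section{Fixed corrections that attain the limit}
\label{sec:attain}

The proof above indicates how to build an extremal transform. Near
equality in Lemma~\ref{lem:bessel} asks that $\Delta$ be a slowly
varying mixture of the matrices $\LM\YM(v)\LM$. Near equality in
Theorem~\ref{thm:range} asks that the gain solve $-dg/ds=g^2$.
Accordingly, for an interval $[s_0,s_1]$ of length $T$ and a number
$\eta>0$, define
\begin{equation}
\HM=\LM+\int_{s_0}^{s_1}\mu(v)\,\LM\YM(v)\LM\,dv,\qquad
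\mu(v)=\frac2{v-s_0+\eta T}.
\label{eq:design}
\end{equation}
This matrix is positive semidefinite, annihilates the constant vector,
and commutes with $\J$. Let the rows of $\UM$ be an orthonormal
eigenbasis of $\HM$ that contains the constant vector and consists of
symmetric and antisymmetric vectors. For even $N$, such a $\UM$ has
the form \eqref{eq:reznik} up to the order of its rows, with two
corrections that do not depend on $\rho$.

\begin{proposition}[A uniform gain over an interval of scales]
\label{prop:design}
Let $\eta$ be below a suitable absolute constant, $A=\eta^{-2}$,
$T\ge\eta^{-3}$, and $[s_0,s_1]\subset\mathcal S_A$. Then the transform
defined by \eqref{eq:design} satisfies
\begin{align}
\Lambda(\UM,\rho)&\le\ell(\rho)-\ell(\rho^N)+\frac c{\eta T}
&&\text{for all }\rho\in(0,1),
\label{eq:everywhere}\\
\Lambda(\UM,\rho)&\le\ell(\rho)-\frac{1-c\eta}T
&&\text{for }s_0+\ln A\le s\le s_1-\ln A .
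\label{eq:inside}
\end{align}
\end{proposition}

\begin{proof}
We use \eqref{eq:dc}, with the eigenvalues of $\HM$ as weights. Since
$\Delta\succeq0$, and $\psi(x)\le\frac12(x-1)^2$ for $x\ge1$,
\begin{equation}
F(t)\le\tfrac12\tr[(\SM\Delta)^2]
=\tfrac12\iint\mu(v)\mu(v')\,\Gamma(v,v')\,dv\,dv' .
\label{eq:double}
\end{equation}
Here, with $\MM=\LM\SM\LM$,
\[
\Gamma(v,v')=\tr[\YM(v)\MM\YM(v')\MM]
=\sum_\pm\alpha_\pm(v)\alpha_\pm(v')
\big(b_\pm^T\SM_{e^{2v}}\MM\,\SM_{e^{2v'}}b_\pm\big)^2 .
\]
All matrices in the last expression are nonnegative functions of $\LM$,
and $\MM\preceq\LM$. So Lemma~\ref{lem:gram} gives
$\Gamma(v,v')\le(1+c/A)\,k(v-v')$ for every $\rho$. By Schur's test,
$F(t)\le c\int\mu^2\le c/(\eta T)$. As $\tr(\YM\Delta)\ge0$, this
proves \eqref{eq:everywhere}.

Now let $s$ be as in \eqref{eq:inside}. From
$\SM_{e^{2v}}\MM\,\SM_{e^{2v'}}\preceq\SM$ and Lemma~\ref{lem:grid} we
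have a second bound, $\Gamma(v,v')\le c\,e^{v+v'-2s}$. Use it where
$v,v'<s$, and use the first bound elsewhere. The function
$e^{v+v'-2s}$ has integral $1$ over $v,v'<s$, and $k(v-v')$ has bounded
integral over $v<s\le v'$. Hence the region $\min(v,v')<s$ contributes
at most $c\max\mu^2\le c/(\eta T)^2\le c\eta/T$ to \eqref{eq:double}.
Schur's test on the remaining region gives
\[
F(t)\le\frac{1+c/A}4\int_s^{s_1}\mu^2+\frac{c\eta}T
=\Big(1+\frac cA\Big)\Big(\frac{\mu(s)}2-\frac1{(1+\eta)T}\Big)
+\frac{c\eta}T .
\]
For the gain, Lemma~\ref{lem:gram}, the convexity of $\mu$ and the
symmetry of $k$ give
\[
\tr(\YM\Delta)\ge\Big(1-\frac cA\Big)
\int_{-\ln A}^{\ln A}\mu(s+v)\,k(v)\,dv
\ge\Big(1-\frac cA\Big)\frac{\mu(s)}2 .
\]
Subtracting, and using $\mu(s)/A\le2\eta/T$, we obtain
\eqref{eq:inside}.
\end{proof}

\begin{remark}[Sharpness of Theorem~\ref{thm:range}]
Fix $\eta$ and the interval, and let $N$ be large. By \eqref{eq:dct}
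and \eqref{eq:inside}, the transform is ahead of the DCT-II by
$\delta=(1-c\eta)/T$ on an interval of length at least
$(1-c\eta)/\delta$. Since $\eta$ is arbitrarily small, the coefficient
of $1/\delta$ in \eqref{eq:range} cannot be lowered.
\end{remark}

\section{Large $N$: minimax transforms and transform banks}
\label{sec:largeN}

Suppose that the coder stores $K$ orthogonal transforms and uses the
best one for the source at hand, as in weighted universal transform
coding~\cite{effros1999}. We do not charge for signaling the choice.
The least achievable worst-case loss is
\[
\Lambda^*_{N,K}=\inf_{\UM_1,\dots,\UM_K}\ \sup_{0<\rho<1}\
\min_{1\le m\le K}\Lambda(\UM_m,\rho).
\]

\begin{theorem}[Minimax loss]
\label{thm:minimax}
Let $N\to\infty$, with $1\le K=o(\ln N)$. Then
\[
\Lambda^*_{N,K}=\ln4-1-\big(1+o(1)\big)\frac K{\ln N}.
\]
For even $N$, this is achieved by transforms of the form
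\eqref{eq:reznik} with $\rho$-independent corrections.
\end{theorem}

\begin{proof}
Fix a small $\eta>0$; we let $\eta\to0$ at the end.

For the lower bound put $\delta=(1+\eta)K/\ln N$, which tends to zero.
By Theorem~\ref{thm:dct}, $\Lambda(\CM,\rho)\ge\ell(1)-5\delta^2$
whenever $\delta^{-2}/N\le\gamma\le\delta^2$. These scales form an
interval of length $\ln N-4\ln(1/\delta)=(1-o(1))\ln N$. By
Theorem~\ref{thm:range}, for any bank the sets
$\mathcal G_\delta(\UM_m)$ have total measure at most
\[
(1+o(1))\,\frac K\delta=(1+o(1))\,\frac{\ln N}{1+\eta},
\]
uniformly in the bank. For large $N$, some scale of the interval lies
in none of them. At that scale every $\UM_m$ loses more than
$\ell(1)-\delta-5\delta^2$.

For the upper bound put $A=\eta^{-2}$. Cut $\mathcal S_{A^2}$ into $K$
equal intervals, and extend each by $\ln A$ at both ends. The extended
intervals lie in $\mathcal S_A$ and have length
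$T=(1+o(1))(\ln N)/K\to\infty$. Apply Proposition~\ref{prop:design} to
each of them. For $s\in\mathcal S_{A^2}$, one of the resulting
transforms loses at most $\ell(1)-(1-c\eta)/T$.

For $s\notin\mathcal S_{A^2}$, either $\gamma>A^{-2}$ or
$\rho^N\ge e^{-A^2}$. In both cases $\ell(\rho)-\ell(\rho^N)$ is below
$\ell(1)$ by a positive amount that depends only on $\eta$. Then
\eqref{eq:everywhere} bounds the loss by $\ell(1)-1/T$ for large $N$.
\end{proof}

Theorems~\ref{thm:dct} and~\ref{thm:minimax} show that the DCT-II is
asymptotically minimax. One might still hope to keep its worst case
while doing better at a preferred correlation, such as $\rho=0.95$.
For long blocks this is impossible.

\begin{theorem}[Uniqueness of the loss curve]
\label{thm:unique}
Let $\UM_N$ be orthogonal of order $N$, with
$\sup_\rho\Lambda(\UM_N,\rho)\to\ln4-1$. Then
$\Lambda(\UM_N,\rho)\to\ell(\rho)$ for every fixed $\rho\in(0,1)$.
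\end{theorem}

\begin{proof}
For large $N$, Lemma~\ref{lem:apriori} gives $f(-\frac23\ln N)\le c_0$.
Cut $[-\frac23\ln N,-\frac13\ln N]$ into $\lfloor\sqrt{\ln N}\rfloor$
equal windows. One of them has $\varepsilon=o(1)$ and is regular. Apply
Lemma~\ref{lem:bessel} to it with $A=\ln N$. The length of its core
tends to infinity, so by \eqref{eq:bessel} the core contains a scale
$s_*$ with $g(s_*)=o(1)$. At that scale the DCT-II loses
$\ell(1)-o(1)$, while $\UM_N$ loses at most $\ell(1)+o(1)$. Hence
\eqref{eq:gain} gives $f(s_*)=o(1)$.

Now fix $\rho$ and use the window $[s_*,s]$, which is regular for large
$N$. In \eqref{eq:identity} we have $0\le F(t)\le f(s_*)\to0$ by
\eqref{eq:budget}, and $|\tr(\YM\Delta)|\le\zeta\to0$ by
\eqref{eq:zeta}. Also $\sum_i\psi(y_i)\to0$ by Lemma~\ref{lem:concave}.
Only $\ell(\rho)$ remains in the limit.
\end{proof}

Once the size of the bank is logarithmic, exact KLTs at geometrically
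spaced correlation lengths remove most of the loss.

\begin{proposition}[Size of a useful bank]
\label{prop:bank}
Fix $\eta\in(0,\ln4-1)$. A bank of at most
$2+\ln(N/2\eta)/\ln(1+\sqrt\eta)$ transforms achieves worst-case loss
at most $\eta$. Conversely, for large $N$, every bank that does so has
at least $c_\eta\ln N$ members, where $c_\eta>0$ depends only on
$\eta$.
\end{proposition}

\begin{proof}
If $1-\rho\le2\eta/N$, the DCT-II loses at most
$(\rho-\rho^N)/2\le\eta$. Otherwise put
$\rho_m=1-(1+\sqrt\eta)^{-m}$, and take the largest $m\ge0$ with
$\rho_m\le\rho$. Then $m\le\ln(N/2\eta)/\ln(1+\sqrt\eta)$ and
$\rho-\rho_m\le\sqrt\eta\,(1-\rho)$. Use the eigenbasis of
\[
\HM=\LM+(1-\rho_m)\big(b_+b_+^T+b_-b_-^T\big),
\]
which is the KLT at $\rho_m$, or the DST-I if $m=0$. By
\eqref{eq:inverse}, \eqref{eq:m} and the first equality in
\eqref{eq:identity}, its loss is at most
\[
\sum_\pm\psi\big(1+(\rho-\rho_m)\,b_\pm^T\Sigma b_\pm\big)
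\le2\psi(1+\sqrt\eta)\le\eta .
\]

For the converse put $\delta=(\ell(1)-\eta)/2$. By
Theorem~\ref{thm:dct}, the DCT-II loses at least $\eta+\delta$ on an
interval of scales of length $\ln N-O_\eta(1)$. The sets
$\mathcal G_\delta(\UM_m)$ must cover this interval, and each has
measure $O_\eta(1)$ by Theorem~\ref{thm:range}.
\end{proof}

Table~\ref{tab:loss} lists the worst-case losses side by side.

\begin{table}[t]
\caption{Worst-case loss $\Lambda$ over $\rho\in(0,1)$ as
$N\to\infty$. Division by $2\ln2$ converts to bits per block;
$\ln4-1$ corresponds to $0.2786\ldots$ bit.}
\label{tab:loss}
\centering
\begin{tabular}{ll}
\toprule
Orthogonal transforms available & Worst-case loss\\
\midrule
DCT-II & $\ln4-1-O(N^{-1/2})$\\
Best single transform & $\ln4-1-(1+o(1))/\ln N$\\
Best bank of $K=o(\ln N)$ transforms & $\ln4-1-(1+o(1))\,K/\ln N$\\
Bank of $O_\eta(\ln N)$ transforms, $\eta>0$ fixed & at most $\eta$\\
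KLT matched to $\rho$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conclusion}

The corrections that turn the DCT-II into the AR(1) KLT save less than
$0.279$ bit per block at high resolution. For long blocks, and in the
worst case over $\rho\in(0,1)$, almost none of this saving is available
without adapting the transform. A single fixed orthogonal transform
recovers a share of order $1/\log N$, whose leading coefficient we have
determined, and a fixed share requires a bank of logarithmic size. This
supplies a justification of the DCT-II that covers all positive
correlations and all orthogonal competitors at once.

Theorems~\ref{thm:dct} and~\ref{thm:range} hold at every length, but
the minimax formula is asymptotic and its second term decays slowly. It
does not identify the best fixed transform at $N=8$. It also depends on
the whole interval $(0,1)$ being in play: by the proof of
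Proposition~\ref{prop:bank}, if $1-\rho$ is known to within a factor
close to one, then a single KLT has a small loss. Short lengths,
biorthogonal transforms and sources of higher order remain open.

\end{document}
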